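# How Small Can an Instrument Be? Counterfactual Identifiability of Bijective Causal Models Below the Order Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifying a monotone bijective generation mechanism (BGM) from an instrument, with no model of treatment selection, is usually thought to require as many instrument values as treatments. We show that it does not, and determine the smallest sufficient number for every type of treatment distribution. For a discrete treatment with any number of levels, a binary instrument identifies all counterfactuals for a Baire-generic selection rule. With finitely many levels, at least three, this persists for selection rules of Sobolev regularity $s\le 1/2$ and fails for every rule when $s>1/2$. If the treatment has an atom, explicit smooth selection rules identify even a continuum of doses with three instrument values. If it has no atom, no finite instrument identifies any model.

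## 1 Introduction

*Give me a place to stand, and I will move the Earth. (Archimedes, as reported by Pappus)*

A trial randomizes encouragement, but its subjects choose their treatment. The data record what each subject chose and what followed. A counterfactual query asks what would have followed, for the same subject, from another choice. Nasr-Esfahany, Alizadeh and Shah (2023) answer such queries for BGMs. Their instrumental variable (IV) theorem uses $n$ instrument values for $n$ treatments.

This *order condition* looks unavoidable. At each quantile of the noise there are $n$ unknown outcomes, and each instrument value supplies one equation. We ask whether it really is: **how few instrument values can identify a monotone BGM, if competing explanations of the data may select treatments in any way they like?**

Table 1 gives the answer.

**Table 1.** Smallest number of instrument values that gives counterfactual identifiability. "None" means that no finite number does.

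| Law of the treatment | For some model | For some model with continuous propensities | For a generic model |
|---|---|---|---|
| Two points | 2 | 2 | 2 |
| Discrete, at least three points | 2 | 3 | 2 |
| An atom and an atomless part | 2 | 3 | none |
| Atomless | none | none | none |

Counting equations misleads because it treats quantiles separately. The solutions at different quantiles must join into one increasing path, and such a path can be blocked (§5.1). When the instrument affects only participation, a triangle inequality becomes an equality and gives explicit identifying conditions (§5.2). Without atoms, the treatments can be split into infinitely many groups, each cancelling the error left by the previous ones (§5.3). We also show that the generic identification is stable and permits consistent learning (§6).

## 2 Preliminaries

**Notation:** The treatment $X$ takes values in a standard Borel space $\mathbb X$ with a reference probability measure $\nu$ that is not a point mass. If $\nu$ is discrete, we discard its null points. The instrument $I$ takes each value in $\{1,\dots,m\}$ with positive probability. A homeomorphism between compact intervals is *regular* if it and its inverse are absolutely continuous.

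**Propensities:** A *propensity* $\pi=(\pi_1,\dots,\pi_m)$ consists of jointly measurable probability densities $\pi_i(\cdot\mid u)$ with respect to $\nu$, indexed by $u\in(0,1)$. Propensities form a complete metric space $\Pi_m$ under

$$\|\pi-\pi'\|=\sum_i\iint|\pi_i-\pi_i'|\,d\nu\,du .$$

We call $\pi$ *positive* if every $\pi_i>0$ almost everywhere (a.e.). We call it *continuous* if $u\mapsto\int_B\pi_i(x\mid u)\,\nu(dx)$ is continuous for every $i$ and Borel set $B$.

For finite $\mathbb X$ and $0<s<1$, let $\Pi_m^s$ be the complete space of propensities whose components lie in $H^s(0,1)$, with the metric induced by

$$\|w\|_{H^s}^2=\|w\|_{L^2}^2+[w]_s^2,\qquad [w]_s^2=\iint\frac{|w(u)-w(v)|^2}{|u-v|^{1+2s}}\,du\,dv .$$

**Genericity:** A property is *generic* in a complete metric space if it holds on a countable intersection of open dense sets. Such an intersection is dense, by Baire's theorem.

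**Lyapunov's Theorem:** Given finitely many finite atomless measures, a measurable set $A$ and $\alpha\in[0,1]$, some subset of $A$ carries exactly the fraction $\alpha$ of each measure of $A$ (Diestel and Uhl, 1977, Ch. IX).

## 3 Related Work

**Monotone IV Models:** Our model is the IV case of Nasr-Esfahany et al. (2023, §5.2), without their smoothness and variability conditions. It is also the rank-invariant form of the quantile model of Chernozhukov and Hansen (2005), whose moment equation underlies (1) below. Vuong and Xu (2017) identify counterfactual maps for binary treatments. Feng (2019) uses monotone solution paths to pass from local to global identification, and we share that viewpoint. He first restores the order condition with covariates. Kono (2024) and Ribeiro et al. (2025) treat vector outcomes through optimal transport.

**Small Instruments:** The earlier results we know for small instruments restrict the competing models further. Torgovitsky (2015) and D'Haultfœuille and Février (2015) require a first stage that is monotone in a scalar disturbance. Chernozhukov et al. (2024) restrict the dependence between outcomes and selection.

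Closest to our Theorem 5.1 is Loh (2019), who proves generic identification from a binary instrument under additive noise. With $n$ treatments, that model has $n$ unknown numbers and infinitely many equations. Ours has $n-1$ unknown functions and one functional equation, and contains the additive mechanisms as a special case.

**Techniques:** Genericity arguments for completeness conditions appear in Andrews (2017). Lemma A.2 builds on the classical idea that a typical function is nowhere monotone. The participation structure of §5.2 is a hurdle model in the sense of Cragg (1971). Lemma A.3 combines purification (Dvoretzky, Wald and Wolfowitz, 1951) with the iteration used to prove the open mapping theorem.

## 4 Problem Formulation

A *model* $(f,\pi)$ generates $(I,X,V)$ as follows.

1. (IV) $U$ is uniform on $(0,1)$ and independent of $I$.
2. (Positivity) Given $U=u$ and $I=i$, the treatment has density $\pi_i(\cdot\mid u)$, where $\pi$ is positive.
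3. (Monotone BGM) $V=f(X,U)$, where $f$ is jointly measurable and each $f(x,\cdot)$ is continuous and strictly increasing.

A *rival* is any model $(\hat f,\hat\pi)$ with the same law of $(I,X,V)$. The model is *counterfactually identifiable* if every rival is equivalent to it. This means that $\hat f(x,\cdot)=f(x,g(\cdot))$ for $\nu$-a.e. $x$, with $g$ independent of $x$. **The hypotheses of our theorems concern the true propensity only. They are never imposed on rivals.**

Define

$$q(x,u)=\big(\pi_i(x\mid u)-\pi_1(x\mid u)\big)_{i=2}^m,\qquad Q_x(t)=\int_0^t q(x,u)\,du .$$

A jointly measurable family $h=(h_x)$ of increasing homeomorphisms of $[0,1]$ is *balanced* if

$$\int Q_x\big(h_x(t)\big)\,\nu(dx)=0\qquad\text{for all }t\in[0,1].\tag{1}$$

It is *trivial* if $h_x$ is the same for a.e. $x$. Trivial families are balanced, since $\int q(x,u)\,\nu(dx)=0$.

**Proposition 4.1.** *Every rival satisfies $\hat f(x,\cdot)=f(x,h_x(\cdot))$ for a.e. $x$, for some balanced family $h$. Conversely, if $h$ is balanced and each $h_x$ is regular, then some rival is equivalent to the mechanism $f(x,h_x(\cdot))$.*

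The question is therefore whether (1) has nontrivial solutions.

## 5 Identifiability

Proofs are collected in Appendix A.

### 5.1 Discrete Treatments

Consider three treatments and a binary instrument. Differentiating (1) formally gives $\sum_x\nu(\{x\})\,q(x,h_x)\,h_x'=0$. The velocities $h'_x$ are nonnegative, so the path $t\mapsto h(t)$ cannot advance where the three coefficients share a strict sign.

Suppose the signs of $q$ are $(-,+,+)$, except on one short band of ranks where they are $(+,-,+)$. While $h_1$ crosses the band, $h_2$ must be in the band too. A small change in the propensity has thus tied two coordinates together. With more treatments one band is not enough, but a hierarchy of ever finer bands is.

**Theorem 5.1.** *Let $m\ge2$. In each of the following spaces, a generic propensity $\pi$ is positive and makes every model $(f,\pi)$ counterfactually identifiable:*

1. *(Discrete) $\Pi_m$, when $\mathbb X$ is finite or countably infinite.*
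2. *(Half a derivative) $\Pi_m^s$, when $\mathbb X$ is finite and $0<s\le 1/2$.*

The exponent $1/2$ is sharp, because $H^s$ functions are continuous when $s>1/2$.

**Theorem 5.2.** *A model $(f,\pi)$ is not counterfactually identifiable if*

1. *(Binary IV) $m=2$.*
2. *(Three treatments) $\nu$ is not concentrated on two points.*
3. *(Continuity) $\pi$ is continuous.*

### 5.2 Treatments with an Atom

Suppose $\nu$ has an atom, labelled $0$ and read as "untreated". The rest of $\nu$ is arbitrary.

Consider the observable vector measure

$$\Lambda=\big(P_{X,V\mid I=i}-P_{X,V\mid I=1}\big)_{i=2}^m .$$

Write $d\Lambda=\theta\,d|\Lambda|$, where $|\Lambda|$ is the Euclidean variation and $\theta(x,v)$ is a Borel field of unit vectors. Define the *slack*

$$\sigma=|\Lambda|\{x\neq0\}-|\Lambda|\{x=0\}.$$

**Proposition 5.3.** *Take any measurable BGM $f$, of any dimension, that generates the data with noise independent of $I$. Its counterfactual map $T(x,v)=f(0,f^{-1}(x,v))$ satisfies*

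$$\int_{\{x\ne0\}}\big|\theta\big(0,T(x,v)\big)+\theta(x,v)\big|^2\,d|\Lambda|=2\sigma .\tag{2}$$

In particular $\sigma\ge0$, a testable restriction in the spirit of Pearl's (1995) instrumental inequality. The slack vanishes when the instrument affects whether a unit is treated but not which dose it takes.

**Theorem 5.4.** *A model $(f,\pi)$ is counterfactually identifiable if*

1. *(Participation) For $x\neq0$, $\pi_i(x\mid u)=p_i(u)\,\kappa(x\mid u)$, where $\kappa(\cdot\mid u)$ is a probability density on $\{x\neq0\}$.*
2. *(Variability) The vector $\Delta(u)=(p_i(u)-p_1(u))_{i=2}^m$ never vanishes, and $\Delta/|\Delta|$ is injective.*

Three instrument values suffice: take $p_1=\frac14$, $p_2=\frac12$ and $p_3=\frac14+\frac u2$. The dose may be arbitrarily confounded through $\kappa$.

Identity (2) also covers departures from the participation condition. Suppose $|v-v'|\le K|\theta(0,v)-\theta(0,v')|$ for all untreated outcomes $v,v'$. By the triangle inequality, the counterfactual maps of any two rivals are then within $K\sqrt{8\sigma}$ in $L^2(|\Lambda|)$.

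**Remark 5.5** (Vector outcomes). Let $U$ be uniform on $(0,1)^d$. Allow all measurable BGMs with the same outcome ranges as rivals, with no monotonicity. Theorem 5.4 still identifies $T$ a.e. Hence $d+2$ instrument values suffice, however many treatments there are: keep $p_1,p_2$ and take $p_{2+j}=\frac14+\frac{u_j}2$. Against these rivals, $d+1$ values never suffice if the probabilities $P(X\in B\mid u,i)$ are $C^1$ in $u$.

For a binary instrument we can say exactly whose counterfactuals are identified, provided confounding acts only through participation. Call $u\in(0,1)$ a *reversal* if $\Delta$ takes each sign on a positive-measure subset of every neighbourhood of $u$.

**Theorem 5.6.** *Suppose that $\nu$ is not concentrated on two points, and that*

1. *(Binary IV) $m=2$.*
2. *(Participation) Condition 1 of Theorem 5.4 holds, with $\kappa$ independent of $u$.*
3. *(Relevance) $\Delta\ne0$ a.e.*

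*Then a rank $u$ is a reversal if and only if every rival satisfies $\hat f\big(x,\hat f^{-1}(0,f(0,u))\big)=f(x,u)$ for a.e. $x$. The model is counterfactually identifiable if and only if every rank is a reversal.*

For an explicit example, take a Borel set $A$ such that both $A$ and its complement meet every interval in positive measure. Put $p_1=\frac12$ and $p_2=\frac14+\frac12\mathbf 1_A$. This binary instrument identifies a continuum of doses.

### 5.3 Atomless Treatments

The atom in §5.2 is indispensable.

**Theorem 5.7.** *Let $m\geq 2$ be finite.*

1. *(No atoms) If $\nu$ is atomless, no model is counterfactually identifiable.*
2. *(Mixed) If $\nu$ has a nonzero atomless part, there is an open dense subset of $\Pi_m$ on which no model is counterfactually identifiable.*

Part 1 has no rank, smoothness or genericity hypothesis.

Two observations complete Table 1. If $m=1$, every family is balanced, so nothing is identified. If $\mathbb X=\{0,1\}$, $m=2$ and $q(1,\cdot)$ is a positive constant, then (1) reads $h_1=h_0$.

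## 6 Learning the BGM

With a binary instrument and at least three treatments, exact identification needs a discontinuous propensity. Identification to any fixed precision does not.

Call $\hat f$ a *candidate* if each $\hat f(x,\cdot)$ is continuous, strictly increasing and has the same range as $f(x,\cdot)$. We measure the dependence between its abducted noise and the instrument by

$$\mathcal L(\hat f)=\sup_t\big|P\big(V\le\hat f(X,t)\mid I=2\big)-P\big(V\le\hat f(X,t)\mid I=1\big)\big| .$$

If a candidate sends the evidence $(x,f(x,u))$ to the outcome $f(y,u')$ under treatment $y$, its *rank error* is $|u'-u|$.

**Proposition 6.1.** *Let $\mathbb X$ be finite and $m\ge2$. For generic $\pi\in\Pi_m$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. If the data come from a model $(f,\pi')$ with $\|\pi'-\pi\|\le\delta$, then every candidate with $\mathcal L(\hat f)\le\delta$ has rank error below $\varepsilon$ for all $x,y,u$.*

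So for each $\varepsilon$, a binary instrument determines all counterfactual ranks to within $\varepsilon$ on an open dense set of propensities. That set includes smooth ones.

By the Glivenko–Cantelli theorem, the empirical version of $\mathcal L$ converges uniformly over candidates. Since $\mathcal L(f)=0$, minimizing it up to a vanishing tolerance gives uniformly consistent counterfactual ranks at a generic $\pi$.

## 7 Concluding Remarks

The size of the smallest identifying instrument is governed by the atoms of the treatment and the regularity of selection. When finite, it is never more than three.

Our genericity is topological and is not a statement about probability under a prior. Proposition 6.1 gives no rate. The rivals in Theorem 5.7 are only measurable in $x$, so that theorem does not rule out identification among mechanisms that are smooth in the dose.

## A Proofs

### A.1 Proposition 4.1

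By positivity, the law of $X$ is equivalent to $\nu$, and for a.e. $x$ the law of $U$ given $X=x$ is equivalent to Lebesgue measure. The range of $f(x,\cdot)$ is therefore the interior of the support of $V$ given $X=x$. The same holds for a rival. So $h_x=f(x,\cdot)^{-1}\circ\hat f(x,\cdot)$ extends to an increasing homeomorphism of $[0,1]$. On the exceptional null set, put $h_x=\mathrm{id}$.

Computing $P(V\le\hat f(X,t)\mid I=i)$ in both models gives

$$t=\int\!\!\int_0^{h_x(t)}\pi_i(x\mid u)\,du\,\nu(dx).$$

Subtracting the equation for $i=1$ yields (1).

Conversely, let $h$ be balanced and regular, and put $W=h_X^{-1}(U)$. Given $I=i$, the pair $(X,W)$ has the a.e. positive density $\pi_i(x\mid h_x(w))\,h_x'(w)$. By (1), the distribution function $F$ of $W$ given $I=i$ does not depend on $i$. It is regular, because its density is a.e. positive. Then $\hat U=F(W)$ and $\hat f(x,t)=f(x,h_x(F^{-1}(t)))$ define the required rival. ∎

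### A.2 Lemmas

For a Borel set $B\subset\mathbb X$, write

$$D_B(t)=P(X\in B,\,U\le t\mid I=2)-P(X\in B,\,U\le t\mid I=1).$$

This is the first coordinate of $\int_BQ_x(t)\,\nu(dx)$. A *path* is a continuous map from a compact interval to a finite or countable power of $[0,1]$, with every coordinate nondecreasing.

**Lemma A.1** (Compactness). *After reparametrization, every sequence of paths in the same space has a subsequence that converges to a path, uniformly in each coordinate.*

*Proof.* Number the coordinates $1,2,\dots$. The function $\sum_j2^{-j}z_j$ is strictly increasing along the image of a path. Parametrize each image over $[0,1]$ so that this function is affine in the parameter. Coordinate $j$ is then $2^j$-Lipschitz. Apply Arzelà–Ascoli and a diagonal argument. ∎

**Lemma A.2** (Blocking). *Let $\mathbb X$ be finite, and let $\mathcal P$ be $\Pi_m$, or $\Pi^s_m$ with $s\le1/2$. Fix nonempty proper subsets $B_1,\dots,B_k$ of $\mathbb X$ and disjoint closed intervals $J_1,\dots,J_k\subset[0,1]$. For generic $\pi\in\mathcal P$, there is no nonconstant path $\gamma$ in $\prod_jJ_j$ along which $\sum_jD_{B_j}(\gamma_j)$ is nondecreasing.*

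*Proof.* We use induction on $k$, the case $k=0$ being vacuous. Let $E_{j,\varepsilon}$ be the set of $\pi$ admitting such a path on which $\gamma_j$ increases by at least $\varepsilon$. Convergence in $\mathcal P$ implies uniform convergence of each $D_B$, so Lemma A.1 shows that $E_{j,\varepsilon}$ is closed. It suffices to show that it has empty interior for each rational $\varepsilon>0$. By symmetry take $j=k$. We may assume $|J_k|\ge\varepsilon$.

*The perturbation.* Let $O\subset\mathcal P$ be open and nonempty. By induction, some $\pi\in O$ satisfies the conclusion for the first $k-1$ pairs $(B_j,J_j)$. Choose a finite set $Z$ in the interior of $J_k$ that meets the middle half of every length-$\varepsilon$ subinterval of $J_k$. For small $\eta>0$, put

$$\psi_\eta(r)=\min\Big\{1,\frac{\log^+(\sqrt\eta/r)}{\log(1/\sqrt\eta)}\Big\},\qquad\chi_\eta(u)=\sum_{z\in Z}\psi_\eta(|u-z|).$$

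Then $0\le\chi_\eta\le1$. It equals $1$ within distance $\eta$ of $Z$ and vanishes beyond distance $\sqrt\eta$.

Let $\pi^\circ$ be a propensity, constant in $u$, under which $X\in B_k$ surely when $I=1$ and $X\notin B_k$ surely when $I=2$. Set $\pi^\eta=\pi+\chi_\eta\,(\pi^\circ-\pi)$.

*The perturbation is small.* Clearly $\pi^\eta\to\pi$ in $L^1$ and $L^2$. The radial function $\psi_\eta(|\cdot|)$ on $\mathbb R^2$ has Dirichlet energy $4\pi/\log(1/\eta)$ and tends to zero in $H^1(\mathbb R^2)$. The trace map $H^1(\mathbb R^2)\to H^{1/2}(\mathbb R)$ is bounded, so $[\chi_\eta]_s\to0$ for $s\le1/2$. For bounded $w\in H^s$,

$$[\chi_\eta w]_s^2\le2\|w\|_\infty^2[\chi_\eta]_s^2+2\iint\chi_\eta(v)^2\,\frac{|w(u)-w(v)|^2}{|u-v|^{1+2s}}\,du\,dv ,$$

and the last term tends to zero by dominated convergence. Hence $\pi^\eta\to\pi$ in $\mathcal P$. Fix $\eta<\varepsilon/4$ such that $\pi^\eta\in O$ and $\pi^\eta=\pi$ outside $J_k$.

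*The perturbation blocks every path.* Suppose a path $\gamma$ witnesses $\pi^\eta\in E_{k,\varepsilon}$. On some subpath, $\gamma_k$ runs from $z-\eta$ to $z+\eta$ for a point $z\in Z$. There $D_{B_k}$ has slope $-1$. So along this subpath, $\sum_{j<k}D_{B_j}(\gamma_j)$ is nondecreasing and rises by at least $2\eta$.

For $k=1$ this is absurd. For $k>1$, the perturbation changed each $D_{B_j}|_{J_j}$ with $j<k$ only by an additive constant. The nonconstant path $(\gamma_1,\dots,\gamma_{k-1})$ thus contradicts the choice of $\pi$. ∎

**Lemma A.3** (Cancellation). *Let $\nu$ be atomless on $C\subset\mathbb X$, and let $J=[a,b]\subset[0,1]$. Let $S\ne\{0\}$ be a subspace of $\mathbb R^{m-1}$ that contains $q(x,u)$ for a.e. $(x,u)\in C\times J$. Put*

$$c=\min_{w\in S,\,|w|=1}\int_C\max_{t\in J}\,w\cdot\big(Q_x(t)-Q_x(a)\big)\,\nu(dx),\qquad\beta=\int_J\Big|\int_Cq(x,u)\,\nu(dx)\Big|\,du .$$

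*If $c>2\beta$, there is a nontrivial balanced family of $C^\infty$ diffeomorphisms.*

*Proof.* Let $L=L^1(J;S)$, and let $L_0$ be its subspace of functions with integral zero. Let $H$ be the set of increasing $C^\infty$ diffeomorphisms of $J$ that equal the identity near $a$ and $b$. We extend them by the identity to $[0,1]$. For $k\in H$, the map $R\mapsto k^*R=(R\circ k)\,k'$ is an isometry of $L$ that preserves integrals.

Write $q_x=q(x,\cdot)\in L$. For $A\subset C$ and a measurable family $h$ with countably many values in $H$, put

$$\Phi(A,h)=\int_A(h_x^*q_x-q_x)\,\nu(dx)\in L_0 .$$

If $h_x=\mathrm{id}$ outside $C$ and $\Phi(C,h)=0$, then integrating from $a$ to $t$ shows that $h$ is balanced.

Set $r=(c-2\beta)/2$. Choose a simple function $x\mapsto\tilde q_x\in L$, constant on cells $C_1,\dots,C_N$ that partition $C$, with $\int_C\|q_x-\tilde q_x\|\,d\nu\le r/8$. Its constants $\tilde c$ and $\tilde\beta$ differ from $c$ and $\beta$ by at most $r/8$, so $\tilde c-2\tilde\beta\ge r$. Define

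$$R_l=\int_{C_l}\tilde q_x\,d\nu,\qquad\Psi(k)=\sum_{l=1}^N(k_l^*R_l-R_l)\quad\text{for }k\in H^N .$$

*Step 1: the closed convex hull of $\Psi(H^N)$ contains the closed ball of radius $r$ in $L_0$.*

By separation, it suffices to prove $\sup_k\ell(\Psi(k))\ge r$ for each norm-one functional $\ell$ on $L_0$. By Hahn–Banach, $\ell$ extends to $L$ as $\ell(R)=\int_J\varphi\cdot R$, with $\varphi\in L^\infty(J;S)$ and $\|\varphi\|_\infty=1$.

Subtracting a constant from $\varphi$ leaves $\ell|_{L_0}$ unchanged, so it cannot reduce the supremum norm below $1$. Hence, for any $\rho\in(0,1)$, there are interior Lebesgue points $t_1<t_2$ of $\varphi$ such that $w=\varphi(t_1)-\varphi(t_2)$ has $|w|\ge\rho$.

Let $a_l$ maximize $t\mapsto w\cdot\int_a^tR_l$. For small $\eta$, choose $k_l\in H$ whose inverse maps

- $[a+\eta,\,a_l-\eta]$ affinely onto $[t_1-\eta,\,t_1+\eta]$, and
- $[a_l+\eta,\,b-\eta]$ affinely onto $[t_2-\eta,\,t_2+\eta]$,

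omitting a requirement whose domain is empty. As $\eta\to0$, the bounded functions $\varphi\circ k_l^{-1}$ converge in measure to $\varphi(t_1)$ on $[a,a_l]$ and to $\varphi(t_2)$ on $[a_l,b]$. Therefore

$$\ell(k_l^*R_l)=\int_J(\varphi\circ k_l^{-1})\cdot R_l\;\longrightarrow\;w\cdot\int_a^{a_l}R_l+\varphi(t_2)\cdot\int_JR_l .$$

Summed over $l$, the first terms give at least $\rho\tilde c$ and the second terms at least $-\tilde\beta$. Also $\ell(\sum_lR_l)\le\tilde\beta$. Letting $\rho\to1$ gives $\sup_k\ell(\Psi(k))\ge\tilde c-2\tilde\beta\ge r$.

*Step 2: one correction.*

Call $A\subset C$ an *$\alpha$-sample* if it carries the fraction $\alpha$ of each of the atomless measures $\nu|_{C_1},\dots,\nu|_{C_N}$ and $\|q_x-\tilde q_x\|\,\nu|_C(dx)$. If $A$ is an $\alpha$-sample and $h_x=k_l$ on $A\cap C_l$, the isometry property gives

$$\|\Phi(A,h)-\alpha\Psi(k)\|\le\alpha r/4.\tag{3}$$

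Let $A$ be an $\alpha$-sample with $\alpha>0$, and let $e\in L_0$ satisfy $\|e\|\le\alpha r$. By Step 1, some finite convex combination $\sum_j\lambda_j\Psi(k^j)$ lies within $r/4$ of $-e/\alpha$. By Lyapunov's theorem, split $A$ into $\alpha\lambda_j$-samples, and use $k^j$ on the $j$th one. By (3), the resulting family satisfies

$$\|e+\Phi(A,h)\|\le\alpha r/2.\tag{4}$$

*Step 3: infinitely many corrections.*

Fix $g\in H$ other than the identity. Choose disjoint $\alpha_j$-samples $A_0,A_1,\dots$, with $\alpha_j=2^{-j-1}$ for $j\ge1$ and $0<\alpha_0\le1/4$. Put $h_x=g$ on $A_0$. By (3), we can take $\alpha_0$ so small that $e_0=\Phi(A_0,h)$ has norm at most $\alpha_1r$.

Given $\|e_{j-1}\|\le\alpha_jr$, use (4) to define $h$ on $A_j$ so that $e_j=e_{j-1}+\Phi(A_j,h)$ has norm at most $\alpha_{j+1}r$. Put $h_x=\mathrm{id}$ everywhere else.

Dominated convergence gives $\Phi(C,h)=\lim_je_j=0$. The family equals $g$ on a set of positive measure. Since $\sum_j\alpha_j<1$, it equals the identity on another. ∎

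### A.3 Theorem 5.1

Positivity is generic in each space. Indeed, the measure of $\{\min_i\pi_i=0\}$ is upper semicontinuous under $L^1$ convergence, and mixing with the constant propensity $1$ shows that positive propensities are dense.

For $z\in[0,1]^{\mathbb X}$, put $\Gamma_\pi(z)=\sum_xD_{\{x\}}(z_x)$. This is continuous in the product topology, and

$$\sup_z|\Gamma_\pi(z)-\Gamma_{\pi'}(z)|\le\|\pi-\pi'\|.\tag{5}$$

A *zero path* is a path from $(0,0,\dots)$ to $(1,1,\dots)$ on which $\Gamma_\pi=0$. Call $\pi$ *locking* if all coordinates agree along every zero path. A balanced family defines a zero path. By Proposition 4.1, it suffices to show that a generic $\pi$ is locking.

*Finite $\mathbb X$.* A generic $\pi$ satisfies Lemma A.2 simultaneously for all partitions of $\mathbb X$ into $k\ge2$ blocks and all disjoint closed intervals with rational endpoints.

Suppose such a $\pi$ has a zero path $\gamma$ whose coordinates do not always agree. Parametrize it as in Lemma A.1, so that it is constant on no interval. Choose $t_0$ to maximize the number $k\ge2$ of distinct coordinate values of $\gamma(t_0)$. Let $B_1,\dots,B_k$ be the blocks of equal coordinates.

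Near $t_0$, coordinates in different blocks stay different. By maximality of $k$, coordinates in the same block stay equal. On a small closed neighbourhood of $t_0$, the $k$ common values thus form a nonconstant path in a product of disjoint rational intervals. Along it, the sum of the $D_{B_j}$ is constantly zero. This contradicts Lemma A.2.

*Countably infinite $\mathbb X$.* Let $O_{x,y,\varepsilon}$ be the set of $\pi$ all of whose zero paths satisfy $\max_t|\gamma_x(t)-\gamma_y(t)|<\varepsilon$. Its complement is closed, by Lemma A.1 and (5).

It is also dense. Given $\pi$, take a large finite set $\mathbb X_0$ containing $x$ and $y$, and move all treatment probability outside $\mathbb X_0$ onto $x$. By the finite case, a further small change gives a propensity that is supported on $\mathbb X_0$ and locking there. Its function $\Gamma$ involves only the coordinates in $\mathbb X_0$, so it lies in $O_{x,y,\varepsilon}$.

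Intersecting over $x$, $y$ and rational $\varepsilon>0$ completes the proof. ∎

### A.4 Theorem 5.2

Partition $\mathbb X$ into Borel sets $B_1,B_2,B_3$ of positive measure. The functions $D_j=D_{B_j}$ are $C^1$. Choose an open interval $J$ on which each of $D_1'$ and $D_2'$ is either identically zero or nowhere zero.

If $D_j'\equiv0$ on $J$ for some $j\in\{1,2\}$, use a nonidentity increasing diffeomorphism supported in $J$ on $B_j$, and the identity elsewhere. This family is balanced and nontrivial.

Otherwise, take a nonzero $\phi\in C_c^\infty(J)$. On $J$, set

$$h_x=(D_1|_J)^{-1}\circ(D_1+\epsilon\phi)\ \ \text{for }x\in B_1,\qquad h_x=(D_2|_J)^{-1}\circ(D_2-\epsilon\phi)\ \ \text{for }x\in B_2 .$$

Use the identity outside $J$ and for $x\in B_3$. For small $\epsilon>0$, these maps are increasing $C^1$ diffeomorphisms. The two perturbations cancel in (1), and the family is nontrivial.

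In both cases Proposition 4.1 gives an inequivalent rival. ∎

### A.5 Proposition 5.3

The variable $T(X,V)=f(0,U)$ is independent of $I$. Hence $\int\psi(T)\cdot d\Lambda=0$ for every bounded Borel $\psi$ with values in $\mathbb R^{m-1}$. Take $\psi=\theta(0,\cdot)$. Since $T(0,v)=v$, the set $\{x=0\}$ contributes $|\Lambda|\{x=0\}$. Therefore

$$\int_{\{x\ne0\}}\theta\big(0,T(x,v)\big)\cdot\theta(x,v)\,d|\Lambda|=-|\Lambda|\{x=0\}.$$

Expanding the square in (2) gives the claim. ∎

### A.6 Theorem 5.4 and Remark 5.5

The measure $\Lambda$ is the image of $q(x,u)\,\nu(dx)\,du$ under the injection $(x,u)\mapsto(x,f(x,u))$. We have $q=\kappa\Delta$ on $\{x\ne0\}$, and $\nu(\{0\})\,q(0,\cdot)=-\Delta$. Both parts of $\Lambda$ thus have variation $\int|\Delta|\,du$, so $\sigma=0$.

Put $\vartheta=\Delta/|\Delta|$. We may take $\theta(x,f(x,u))=\vartheta(u)$ for $x\neq0$, and $\theta(0,f(0,u))=-\vartheta(u)$.

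Write a rival's counterfactual map as $\hat T(x,f(x,u))=f(0,g_x(u))$. By (2) and positivity, $\vartheta(g_x(u))=\vartheta(u)$ for a.e. $(x,u)$. Injectivity gives $g_x(u)=u$ a.e. This argument works in any dimension. In the scalar case $g_x=h_0\circ h_x^{-1}$ is continuous, so $h_x=h_0$ for a.e. $x$.

For the lower bound in Remark 5.5, let $m\le d+1$. Fix $B$ with $0<\nu(B)<1$, and put $q_B=\int_Bq(x,\cdot)\,d\nu$. It suffices to find a nonsingular Borel involution $g$ of the cube that preserves the vector measure $q_B\,du$ and is not a.e. the identity. Replacing $U$ by $g(U)$ on the event $\{X\in B\}$ then keeps the noise independent of $I$ and changes the counterfactuals.

If $q_B\equiv0$, take a reflection. Otherwise $q_B/|q_B|$ is, on some open set, a $C^1$ map of constant rank at most $m-2<d$. By the rank theorem, it is independent of the last coordinate in some $C^1$ coordinate box. In those coordinates $|q_B|\,du$ has a continuous positive density. On each segment parallel to the last axis, take the order-reversing map that preserves the measure with this density. Extend by the identity outside the box. ∎

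### A.7 Theorem 5.6

Write $\kappa$ also for the law of the dose, and put $G(t)=\int_0^t\Delta$. Let $h$ be the balanced family of a rival. Replacing $h_x$ by $h_x\circ h_0^{-1}$, we may assume $h_0=\mathrm{id}$. The rival's counterfactual for the evidence $(0,f(0,u))$ is then $f(x,h_x(u))$, and (1) becomes

$$G(t)=\int G\big(h_x(t)\big)\,\kappa(dx).\tag{6}$$

*Reversals are fixed.* The variation $\tau(t)=\int_0^t|\Delta|$ is strictly increasing. Taking variations in (6) over $[0,t]$ gives $\tau(t)\le\int\tau(h_x(t))\,d\kappa$. Taking them over $[t,1]$ gives the reverse inequality. So equality holds, and consequently

$$h_x(t)\ge t\ \text{ for a.e. }x\quad\Longrightarrow\quad h_x(t)=t\ \text{ for a.e. }x.\tag{7}$$

The set $F=\{t:h_x(t)=t\text{ for a.e. }x\}$ is closed and contains $0$ and $1$. Let $(a,b)$ be a component of its complement. Almost every $h_x$ maps $[a,b]$ onto itself. We claim that $G$ is monotone on $[a,b]$.

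Suppose not. Changing the sign of $G$ if necessary, assume $G(a)\le G(b)$. The largest drop

$$\mu=\max_{a\le s\le t\le b}\big(G(s)-G(t)\big)$$

is positive. Let $M$ be the compact set of maximizing pairs. For $(s,t)\in M$, equation (6) expresses $\mu$ as an average of drops that are each at most $\mu$. Hence $(h_x(s),h_x(t))\in M$ for a.e. $x$.

Let $s_*$ be the smallest first coordinate in $M$, and $t_*$ the smallest second coordinate. Then $h_x(s_*)\ge s_*$ and $h_x(t_*)\ge t_*$ for a.e. $x$. By (7), both points lie in $F$. Since $\mu>0$, we have $s_*<b$ and $t_*>a$, which forces $s_*=a$ and $t_*=b$. The pair $(a,b)$ therefore belongs to $M$, and $\mu=G(a)-G(b)\le0$. This contradiction proves the claim.

So every reversal lies in $F$. If all ranks are reversals, almost every $h_x$ fixes all rationals and is the identity.

*Other ranks can be moved.* If $u$ is not a reversal, $G$ is strictly monotone on a closed interval $J$ with $u$ in its interior. The restriction $G|_J$ is regular, because $\Delta\neq0$ a.e. Split $\{x\neq0\}$ into sets $B_1,B_2$ of positive $\kappa$-measure. Choose a smooth $\phi$ supported in the interior of $G(J)$, with $\phi(G(u))\ne0$. On $J$, put

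$$h_x=(G|_J)^{-1}\circ\Big(\mathrm{id}+\frac{(-1)^j\epsilon}{\kappa(B_j)}\,\phi\Big)\circ G\qquad\text{for }x\in B_j,$$

and use the identity otherwise. For small $\epsilon>0$, these maps are increasing and regular, satisfy (6), and move $u$. Proposition 4.1 supplies the rival. ∎

### A.8 Theorem 5.7

*Part 1.* If $q=0$ a.e., every family is balanced. Otherwise take $C=\mathbb X$ and $J=[0,1]$, and let $S$ be the smallest subspace containing almost every value of $q$. Then $\beta=0$.

Suppose $c=0$. Then some unit vector $w\in S$ satisfies $w\cdot Q_x\le0$ on $[0,1]$ for a.e. $x$. Since $\int Q_x(t)\,d\nu=0$, we get $w\cdot Q_x(t)=0$ for a.e. $x$ and all rational $t$. Thus $w\cdot q=0$ a.e., contradicting the minimality of $S$.

Hence $c>0$. Lemma A.3 and Proposition 4.1 give an inequivalent rival.

*Part 2.* Let $C$ be the complement of the set of atoms of $\nu$, and let $S=\mathbb R^{m-1}$. For fixed $J$, both $c$ and $\beta$ are continuous in $\pi$. The set of $\pi$ with $c>2\beta$ for some $J$ is therefore open. By Lemma A.3 and Proposition 4.1, no model with such a propensity is identifiable.

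To see that this set is dense, choose disjoint sets $A_i^\pm\subset C$, for $i=2,\dots,m$, all of the same measure $\lambda>0$. Given $\pi$ and a short interval $J$, replace $\pi$ for $u\in J$ by

$$\pi_1=1,\qquad\pi_i=1+\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-}\quad(i\ge2).$$

This moves $\pi$ by at most $2m|J|$. It gives $\beta=0$ and $c=\lambda|J|>0$. ∎

### A.9 Proposition 6.1

Let $\pi$ be locking, which is generic by §A.3. A candidate has the form $\hat f(x,t)=f(x,h_x(t))$, and $\mathcal L(\hat f)=\sup_t|\Gamma_{\pi'}(h(t))|$. Its rank errors are the numbers $|h_y(t)-h_x(t)|$.

If the claim fails, there are propensities $\pi^k\to\pi$, families $h^k$ and a fixed pair $x,y$ such that

$$\sup_t|\Gamma_{\pi^k}(h^k(t))|\to0\qquad\text{and}\qquad\max_t|h^k_y(t)-h^k_x(t)|\ge\varepsilon .$$

By Lemma A.1 and (5), a reparametrized subsequence converges to a zero path of $\pi$. Its $x$ and $y$ coordinates differ by at least $\varepsilon$ somewhere, so $\pi$ is not locking, a contradiction. ∎
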